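# Short Proofs of the Unified Confidence Sequence for Generalized Linear Models and of Its Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Yun and Jun (2024) proved two main theorems. One is a likelihood ratio-based confidence sequence for generalized linear models. The other is a regret bound for the optimistic algorithm `OFUGLB`, whose leading term for logistic bandits has no polynomial dependence on the parameter norm. We prove both from first principles. The confidence sequence, with its exact radius, follows from one change of measure. Our main simplification concerns the regret. We attach one real interval to each round and observe that optimism places the optimal arm's natural parameter inside it. A single determinant inequality then finishes the proof, with explicit constants. The lower-order part of the regret bound is misstated in the original theorem. We prove the corrected bound and show by counterexamples that the corrections are necessary.

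## 1 Introduction

A learner who chooses actions adaptively needs uncertainty estimates that remain valid at all times. For an unknown parameter $\theta_\star$, these are provided by a *confidence sequence* (CS): data-dependent sets that, with probability at least $1-\delta$, all contain $\theta_\star$. In generalized linear bandits (Filippi et al., 2010), a CS defines an optimistic algorithm. Its analysis is delicate because the slope of the link function may vary exponentially in the norm bound $S$ (Faury et al., 2020; Abeille et al., 2021).

Lee, Yun and Jun (2024), henceforth LYJ, constructed one convex CS for all generalized linear models (GLMs) by a PAC-Bayesian argument. They then showed that plain optimism over this CS has a leading regret term governed by the slope at the *optimal* arms. Their regret proof uses six supporting lemmas, three families of matrices, a Taylor expansion split into three sums, and a self-bounding inequality.

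**Contributions.** First, we prove the CS theorem of LYJ, unchanged, in one paragraph (Theorem 1). The ingredients are classical, and the gain is that no auxiliary result is needed.

Second, we give a new proof of the regret bound (Theorem 2). It consists of a one-dimensional lemma and a determinant lemma, both proved below. The key observation is that the smallest slope on the *played* arm's confidence interval is at most the slope at the *optimal* arm. This removes the self-bounding step and all comparisons between Hessians.

The display printed in Theorem 4.1 of LYJ is false as written, because some lower-order contributions in their proof were lost in the statement. Theorem 2 is the bound with those contributions restored. Section 4.2 gives the exact comparison, and Appendix B gives the counterexamples. The proofs of Theorems 1 and 2 do not use the appendices.

## 2 Problem Setting

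At time $t$, a covariate $x_t\in X$ is chosen from the past, possibly at random. Given the past and $x_t$, the reward $r_t$ has law $p(\cdot\mid x_t;\theta_\star)$, where

$$
dp(r\mid x;\theta)=\exp\Big(\frac{r\langle x,\theta\rangle-m(\langle x,\theta\rangle)}{g}+h(r)\Big)\,d\nu(r).
$$

Here $g>0$ is the known dispersion, written $g(\tau)$ by LYJ. The mean is $\mu(\langle x,\theta\rangle)$ with $\mu:=m'$, and the variance is $g\dot\mu(\langle x,\theta\rangle)$. The assumptions are those of LYJ.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. It contains $\theta_\star$, and $\|\theta\|_2\le S$ on $\Theta$.

**Assumption 2.** Every $x\in X$ satisfies $\|x\|_2\le1$.

**Assumption 3.** The function $m$ is convex and has three derivatives.

In the bandit problem, the learner picks $x_t$ from an arm-set $\mathcal X_t\subseteq X$, which may be chosen adversarially. As in LYJ, maxima over arms are taken to be attained. Let

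$$
z_t:=\langle x_t,\theta_\star\rangle,\qquad z_t^\star:=\max_{x\in\mathcal X_t}\langle x,\theta_\star\rangle,\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\{\mu(z_t^\star)-\mu(z_t)\}.
$$

We write $\|v\|_H^2=v^\top Hv$, and $\lesssim$ hides absolute constants.

## 3 The Likelihood Ratio-based Confidence Sequence

Fix $\delta\in(0,1)$. Define the loss, the constrained maximum likelihood estimator and the confidence set by

$$
\mathcal L_t(\theta):=\frac1g\sum_{s<t}\{m(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\},\qquad \widehat\theta_t\in\operatorname*{arg\,min}_{\theta\in\Theta}\mathcal L_t(\theta),
$$

$$
\mathcal C_t:=\{\theta\in\Theta:\mathcal L_t(\theta)-\mathcal L_t(\widehat\theta_t)\le\beta_t^2\}.
$$

> **Theorem 1** (LYJ, Theorem 3.1). Let $L_t$ be a Lipschitz constant of $\mathcal L_t$ on $\Theta$, determined by $(x_s,r_s)_{s<t}$, and set
> $$
> \beta_t^2:=\log\frac1\delta+\inf_{c\in(0,1]}\Big\{d\log\frac1c+2SL_tc\Big\}.
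> $$
> Then $\mathbb P(\exists t\ge1:\theta_\star\notin\mathcal C_t)\le\delta$.

Substituting $c=1\wedge d/(2SL_t)$ gives

$$
\beta_t^2\le\log\frac1\delta+d\log\Big(e\vee\frac{2eSL_t}{d}\Big).\tag{1}
$$

**Comparisons to Prior Works.** LYJ combine a mixture martingale, Ville's inequality, the Donsker–Varadhan formula and a KL computation for a data-dependent posterior. Later frameworks obtain sets of this kind from Ville's inequality together with likelihood mixing (Kirschner et al., 2025) or regret bounds for online prediction (Clerico et al., 2025).

The proof below uses only two ideas. One is the first-crossing argument behind likelihood ratio inequalities (Ville, 1939; Wald, 1945; Robbins, 1970). The other is to shrink $\Theta$ toward the optimizer (Blum and Kalai, 1999), as Foster et al. (2018) and LYJ also do. Neither idea is ours.

### 3.1 Proof of Theorem 1 – One Change of Measure

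Let $\mathbb P_\theta$ be the law of the data when the rule for choosing covariates is held fixed and rewards are drawn with parameter $\theta$. On the first $t-1$ observations, its density with respect to $\mathbb P=\mathbb P_{\theta_\star}$ is $M_t(\theta):=e^{\mathcal L_t(\theta_\star)-\mathcal L_t(\theta)}$. Let $\pi$ be the uniform distribution on $\Theta$, and let $E_t$ be the event that $t$ is the first time at which $\theta_\star\notin\mathcal C_t$.

On $E_t$, some $c\in(0,1]$ satisfies

$$
\mathcal L_t(\theta_\star)-\mathcal L_t(\widehat\theta_t)>\log\frac1{\delta c^d}+2SL_tc .
$$

The set $(1-c)\widehat\theta_t+c\Theta\subseteq\Theta$ has $\pi$-measure $c^d$ and lies within distance $2Sc$ of $\widehat\theta_t$. Hence $M_t\ge1/(\delta c^d)$ on this set, and so $\int M_t\,d\pi\ge1/\delta$ on $E_t$. Since the events $E_t$ are disjoint,

$$
1\ge\int\sum_t\mathbb P_\theta(E_t)\,d\pi(\theta)=\sum_t\mathbb E\Big[\mathbf 1_{E_t}\int M_t\,d\pi\Big]\ge\frac1\delta\sum_t\mathbb P(E_t).\qquad\blacksquare
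$$

## 4 Regret of `OFUGLB` for Self-Concordant Bandits

**Algorithm** (`OFUGLB`, due to LYJ). In round $t$, form $\mathcal C_t$ as in Theorem 1, choose

$$
(x_t,\theta_t)\in\operatorname*{arg\,max}_{x\in\mathcal X_t,\ \theta\in\mathcal C_t}\langle x,\theta\rangle,
$$

and play $x_t$.

**Assumption 4** (self-concordance). There is $R_s<\infty$ with $|\ddot\mu(\langle x,\theta\rangle)|\le R_s\,\dot\mu(\langle x,\theta\rangle)$ for all $x\in X$ and $\theta\in\Theta$.

We may assume $\dot\mu>0$. Indeed, if one member of the family has zero variance, then all members are the same point mass and the regret is zero.

Let $R_{\dot\mu}$ and $1/\kappa$ be the largest and smallest values of $\dot\mu(\langle x,\theta\rangle)$ over $x\in\bigcup_{t\le T}\mathcal X_t$ and $\theta\in\Theta$. Put

$$
\frac1{\kappa_\star}:=\frac1T\sum_{t=1}^T\dot\mu(z_t^\star),\qquad \Delta:=\max_{t\le T}\sup_{x\in\mathcal X_t}\{\mu(z_t^\star)-\mu(\langle x,\theta_\star\rangle)\},
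$$

$$
B:=1\vee\max_{t\le T}\beta_t^2,\qquad \Lambda(k):=\log\Big(1+\frac{S^2T}{dgBk}\Big).
$$

> **Theorem 2** (LYJ, Theorem 4.1, corrected and with explicit constants). Under Assumptions 1–4, with probability at least $1-\delta$, `OFUGLB` satisfies for all $T\ge1$
> $$
> \mathrm{Reg}(T)\le\underbrace{5\sqrt{\frac{dgBT}{\kappa_\star}\Lambda(\kappa_\star)}}_{\text{leading}}+\underbrace{36\,dR_sR_{\dot\mu}\,g\kappa B\,\Lambda(\kappa)}_{\text{transient}}+\underbrace{3d\Delta\log\Big(1+\frac{2R_{\dot\mu}S^2}{g}\Big)}_{\text{start-up}}.
> $$

### 4.1 Proof of Theorem 2 – One Interval per Round

Fix $T$ and work on the event of Theorem 1 that every $\mathcal C_t$ contains $\theta_\star$. The rest of the argument is deterministic, so our definitions may depend on the future. For $t\le T$, let

$$
I_t:=\{\langle x_t,\theta\rangle:\theta\in\mathcal C_t\cup\dots\cup\mathcal C_T\},\qquad w_t:=\max_{z\in I_t}|z-z_t|,\qquad a_t:=\min_{z\in I_t}\dot\mu(z).
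$$

Each confidence set is compact, convex and contains $\theta_\star$. Thus $I_t$ is a finite union of compact intervals containing $z_t$, and is itself a compact interval.

**Lemma 1** (one round). For each $t\le T$,

$$
\frac1\kappa\le a_t\le\dot\mu(z_t^\star)\qquad\text{and}\qquad \mu(z_t^\star)-\mu(z_t)\le a_tw_t+2R_sR_{\dot\mu}w_t^2 .
$$

*Proof.* Optimism gives $z_t\le z_t^\star\le\langle x_t,\theta_t\rangle$. Both outer points belong to $I_t$, so $z_t^\star\in I_t$. This gives $a_t\le\dot\mu(z_t^\star)$, while $a_t\ge1/\kappa$ holds by definition.

The interval $I_t$ has length at most $2w_t$, and $|\ddot\mu|\le R_sR_{\dot\mu}$ on it. Hence $\dot\mu\le a_t+2R_sR_{\dot\mu}w_t$ on $I_t$. Integrate this over $[z_t,z_t^\star]$, which has length at most $w_t$. ∎

**Lemma 2** (all rounds). For any weights $0\le u_t\le a_t$,

$$
\sum_{t=1}^T\log\Big(1+\frac{u_tw_t^2}{12gB}\Big)\le d\log\Big(1+\frac{S^2}{dgB}\sum_{t=1}^Tu_t\Big).
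$$

*Proof.* Fix $t$. Choose $b\in\{t,\dots,T\}$ and $\theta\in\mathcal C_b$ such that $v:=\theta-\theta_\star$ satisfies $|\langle x_t,v\rangle|=w_t$. Let $f(y):=\mathcal L_b(\theta_\star+yv)$ for $y\in[0,1]$.

The segment from $\theta_\star$ to $\theta$ lies in $\mathcal C_b$, which has two consequences. First, any two values of $f$ differ by at most $B$. Second, $\langle x_s,\theta_\star+yv\rangle\in I_s$ for every $s<b$, so

$$
f''(y)=\frac1g\sum_{s<b}\dot\mu(\langle x_s,\theta_\star+yv\rangle)\langle x_s,v\rangle^2\ \ge\ \frac1g\sum_{s<t}u_s\langle x_s,v\rangle^2=:q .
$$

Convexity of $f(y)-qy^2/2$ now gives

$$
\frac q8\le\frac{f(0)+f(1)}2-f\Big(\frac12\Big)\le B .
$$

Set $H_t:=(gB/S^2)\,\mathrm{Id}+\sum_{s<t}u_sx_sx_s^\top$. Since $\|v\|_2\le2S$, we have $\|v\|_{H_t}^2\le4gB+gq\le12gB$. By Cauchy–Schwarz and the rank-one determinant identity,

$$
1+\frac{u_tw_t^2}{12gB}\le1+u_t\|x_t\|_{H_t^{-1}}^2=\frac{\det H_{t+1}}{\det H_t}.
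$$

Multiply over $t$. The claim follows because $\det H_1=(gB/S^2)^d$ and, by the AM–GM inequality,

$$
\det H_{T+1}\le\Big(\frac{\operatorname{tr}H_{T+1}}d\Big)^d\le\Big(\frac{gB}{S^2}+\frac1d\sum_tu_t\Big)^d.\qquad\blacksquare
$$

The three terms of Theorem 2 come from three choices of weights. Let $J:=\{t\le T:a_tw_t^2>12gB\}$.

**Rounds outside $J$.** Lemma 1 gives $\sum_ta_t\le T/\kappa_\star$. Apply Lemma 2 with $u_t=a_t$ and then with $u_t=1/\kappa$. Since $y\le\frac32\log(1+y)$ on $[0,1]$, we obtain

$$
\sum_{t\notin J}a_tw_t^2\le18\,dgB\,\Lambda(\kappa_\star),\qquad\sum_{t\notin J}w_t^2\le18\,dg\kappa B\,\Lambda(\kappa).
$$

By Lemma 1 and Cauchy–Schwarz, the regret of these rounds is at most

$$
\sqrt{\frac T{\kappa_\star}\sum_{t\notin J}a_tw_t^2}+2R_sR_{\dot\mu}\sum_{t\notin J}w_t^2 ,
$$

which is bounded by the leading and transient terms.

**Rounds in $J$.** For $y,c\ge0$,

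$$
2^y\le1+cy\quad\Longrightarrow\quad y\le3\log(1+2c).\tag{2}
$$

Indeed, $\sinh u\ge u$ for $u\geq 0$ gives $2^y-1\ge2^{y/2}\,y\log2$, so the hypothesis forces $y=0$ or $2^{y/2}\le2c$.

Lemma 2 with $u_t=a_t\mathbf 1\{t\in J\}$ yields this hypothesis for $y=|J|/d$ and $c=R_{\dot\mu}S^2/g$. Thus $|J|\le3d\log(1+2R_{\dot\mu}S^2/g)$. Each round costs at most $\Delta$, which gives the start-up term. ∎

### 4.2 Instantiations and Discussions of Theorem 2

**Relation to the Original Statement.** As in LYJ, take $L_T$ to bound all $L_t$ with $t\le T$; their proof uses $\beta_t\le\beta_T$. Write $\ell:=\log(e\vee SL_T/d)$ and make their assumption $\log(1/\delta)\lesssim d\ell$. Then $B\lesssim d\ell$ by (1), and Theorem 2 gives

$$
\begin{aligned}
\mathrm{Reg}(T)\lesssim{}&d\sqrt{\frac{gT}{\kappa_\star}\,\ell\,\log\Big(1+\frac{S^2T}{dg\kappa_\star}\Big)}+d^2R_sR_{\dot\mu}\,g\kappa\,\ell\,\log\Big(1+\frac{S^2T}{dg\kappa}\Big)\\
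&+d\Delta\log\Big(1+\frac{R_{\dot\mu}S^2}g\Big).
\end{aligned}\tag{3}
$$

The bound printed by LYJ is

$$
d\sqrt{\frac{gT}{\kappa_\star}\,\ell\,\log\frac{R_{\dot\mu}ST}d}+d^2R_sR_{\dot\mu}\sqrt g\,\kappa\log\Big(1+\frac{ST}{dg\kappa}\Big).\tag{4}
$$

The leading term of (3) is at most a constant times that of (4) once $R_{\dot\mu}T/d\ge\max\{1/g,2/S\}$. For logistic bandits with $R_{\dot\mu}=1/4$ and $S\ge2$, this means $T\ge4d$. There are three other differences, and each can be traced in Appendix E of LYJ.

1. *The start-up term* appears in their first regret decomposition but is absent from (4).
2. *The factor $\ell$ in the transient term* appears, through $\beta_T^2$, in their bound on the second of their three sums.
3. *The scales are $g$ and $S^2$*, rather than $\sqrt g$ and $S$. Their Lemma E.6(ii) omits a factor $\sqrt g$, and their regularizer $1/(4S^2)$ puts $S^2$ inside the logarithms.

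So (3) is at least as strong as what their argument establishes. Appendix B shows that undoing any one of these three changes makes (3) false. Appendix A recovers a transient term with only one logarithm that depends on $T$, as in (4).

**Logistic Bandits.** Here $g=1$, $R_s\le1$, $R_{\dot\mu}\le1/4$ and $\Delta\le1$, and we may take $L_t=t-1$. Then $B\le\log(1/\delta)+d\log(e\vee2eST/d)$, and

$$
\mathrm{Reg}(T)\le5\sqrt{dBT\Lambda(\kappa_\star)/\kappa_\star}+9\,d\kappa B\Lambda(\kappa)+3d\log(1+S^2/2).
$$

This is the $\widetilde O(d\sqrt{T/\kappa_\star}+d^2\kappa)$ guarantee of LYJ.

**Linear Bandits.** For Gaussian noise of variance $\sigma^2$, we have $g=\sigma^2$, $R_s=0$, $\kappa_\star=1$ and $\Delta\le2S$. The bound is $\widetilde O(\sigma d\sqrt T+dS)$.

**Relations to Earlier Proofs.** Minimizing the slope over all *future* confidence sets is an idea of LYJ, and it has an algorithmic precursor in Faury et al. (2020). The telescoping determinant is the usual elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Restricting it to a subset of rounds follows Lattimore and Szepesvári (2020, Exercise 19.3). Summing confidence widths follows Russo and Van Roy (2013). The midpoint gap of a GLM loss is also used by Clerico et al. (2025, Theorem 2.4).

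To our knowledge, the new step is to deduce $a_t\le\dot\mu(z_t^\star)$ from $z_t^\star\in I_t$. LYJ, following the approach of Abeille et al. (2021), bound $\sum_ta_t$ by $T/\kappa_\star$ plus a regret-like quantity and then solve a quadratic inequality. Lemma 1 shows that the extra quantity can be dropped. In addition, measuring widths from $\theta_\star$ removes the estimators, their optimality conditions and the integral-remainder matrices. Self-concordance enters only through the Lipschitz bound $|\ddot\mu|\le R_sR_{\dot\mu}$.

The related analyses that we know of do not give Theorem 2. Sawarni et al. (2024) treat bounded rewards with an algorithm that explores explicitly. Zhang et al. (2025) analyze a one-pass algorithm whose leading term is polynomial in $S$. Bakhtiari et al. (2025) analyze optimism for bounded costs through a localised eluder dimension, and their logistic leading term is also polynomial in $S$.

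## 5 Conclusion

Both main theorems of LYJ have short elementary proofs. Coverage follows from a change of measure and a volume ratio. The regret bound follows from the inclusion $z_t^\star\in I_t$ and one weighted determinant inequality. The regret argument is deterministic, so it applies to any radii $\beta_t$ for which the sets $\mathcal C_t$ contain $\theta_\star$. It does not settle the question, raised by LYJ, of making the transient term adapt to the geometry of the arm-set.

## A A Transient Term with One Logarithm of the Horizon

A fourth choice of weights in Lemma 2 removes $\Lambda(\kappa)$ from the transient term. The split into narrow and wide rounds is in the spirit of the localisation of Bakhtiari et al. (2025).

**Proposition 3.** Theorem 2 remains true if its leading term is doubled and its transient term is replaced by

$$
288\,dR_sR_{\dot\mu}\,g\kappa B\log(1+20R_sS).
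$$

*Proof.* Let $J':=\{t\notin J:R_sw_t>1/4\}$. The rounds in $J$ are handled as before.

For $t\notin J\cup J'$, let $A_t:=\max_{I_t}\dot\mu$. Assumption 4 gives $A_t\le a_t+2R_sw_tA_t\le a_t+A_t/2$. Such a round therefore costs at most $A_tw_t\le2a_tw_t$, and these costs sum to at most twice the leading term.

A round in $J'$ costs at most $R_{\dot\mu}w_t\le4R_sR_{\dot\mu}w_t^2$. Set $y:=\sum_{t\in J'}w_t^2/(12dg\kappa B)$, and note that $|J'|\le16R_s^2\sum_{t\in J'}w_t^2$. Apply Lemma 2 with $u_t=\kappa^{-1}\mathbf 1\{t\in J'\}$, and use $\log(1+s)\ge s\log2$ on $[0,1]$. This gives

$$
2^y\le1+\frac{S^2|J'|}{dg\kappa B}\le1+192R_s^2S^2y .
$$

By (2), $y\le6\log(1+20R_sS)$. The total cost of $J'$ is at most $48\,dR_sR_{\dot\mu}g\kappa B\,y$, which proves the claim. ∎

## B Why the Printed Bound Needs Correction

Both examples satisfy Assumptions 1–4 and use the exact Lipschitz constants $L_t$.

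### B.1 The Start-up Term

Take Gaussian rewards of unit variance, with $d=1$, $\Theta=[-S,S]$, $\theta_\star=-S$, arms $\{0,1\}$, $T=2$ and $\delta=1/4$. Since $\mathcal C_1=\Theta$, the algorithm first plays arm $1$, so $\mathrm{Reg}(2)\ge S$.

On the other hand, $R_s=0$, and $L_2=S+|r_1|\le3S$ with probability tending to one as $S\to\infty$. On that event, (4) and the first two terms of (3) are all $O(\log S)$.

### B.2 The Factor $\ell$

**The instance.** Fix $\alpha\ge2$ and put $\varepsilon:=e^{-\alpha}$. Let $g=1$ and

$$
m(z)=\log(1+e^z)+\varepsilon z^2/2 .
$$

A reward is then a logistic Bernoulli variable plus an independent $N(\varepsilon z,\varepsilon)$ variable. We have $\varepsilon\le\dot\mu\le1$ and $R_s\le1$.

For an integer $n$ that is large in terms of $\alpha$, take $d=2$ and

$$
T=n^2,\qquad S=1/\delta=e^{3\alpha^2n},\qquad\Theta=[0,\alpha]\times[0,S/2],\qquad\theta_\star=(\alpha,0),
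$$

$$
\mathcal X_t=\{(1,0),(0,\eta_t)\},\qquad\eta_t:=e^{(t-T)/n}.
$$

The first arm is optimal, and the gap lies in $[1/4,1]$. Also $1/\kappa_\star\le2\varepsilon$ and $\kappa\le1/\varepsilon$.

**The regret.** Draw the rewards $r_1,\dots,r_T$ of the second arm in advance. They are i.i.d. and $1$-subGaussian with mean $\mu(0)$. Define

$$
F_t(v):=\sum_{s<t}\{m(\eta_sv)-r_s\eta_sv\},\qquad V_t:=\sum_{s<t}\eta_s^2\le\frac{n\eta_t^2}2 .
$$

Then $\varepsilon V_t\le F_t''\le V_t$. By the subGaussian tail bound and a union bound, with probability at least $1/2$ we have $F_t'(0)^2\le2V_t\log(4T)$ for all $t\le T$. We work on this event.

Let $v_t:=2\alpha/\eta_t$, which lies in $[0,S/2]$. For $t\ge2$ and large $n$,

$$
\begin{aligned}
F_t(v_t)-\min F_t&\le|F_t'(0)|v_t+\frac{V_tv_t^2}2+\frac{F_t'(0)^2}{2\varepsilon V_t}\\
&\le V_tv_t^2+(1+\varepsilon^{-1})\log(4T)\\
&\le3\alpha^2n\le\beta_t^2 .
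\end{aligned}
$$

For $t=1$, the left side is zero.

Suppose that only the second arm was played before time $t$. Then $\mathcal L_t(\theta)$ is $F_t$ evaluated at the second coordinate of $\theta$, so $(\alpha,v_t)\in\mathcal C_t$. The second arm has optimistic value at least $2\alpha$, while the first has value at most $\alpha$. By induction, the second arm is always played. Hence $\mathrm{Reg}(T)\ge n^2/4$ with probability at least $1/2>\delta$.

**The bound.** On the same event, for large $n$, the bounds on $F_t'(0)$ and $F_t''$ give $L_t\le nS$ for all $t\le T$, and $L_T\ge\varepsilon V_TS/4\ge1$. Thus $\ell$ is within absolute constant factors of $\log S=3\alpha^2n$, and the condition on $\delta$ holds.

The leading terms of (3) and (4) are $O(\alpha^2e^{-\alpha/2}n^2)$. The start-up term is $O(\alpha^2n)$. Without the factor $\ell$, the transient term is $O(\alpha^2e^\alpha n)$. Letting $n\to\infty$ and then $\alpha\to\infty$ shows that no absolute constant makes the sum of these terms an upper bound on the regret.

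### B.3 The Scales $g$ and $S^2$

We rescale the instance of B.2 in two ways. Neither changes the actions of the algorithm.

First multiply the rewards, $m$ and $g$ by $n$. The regret, and the leading and start-up terms of (3), are multiplied by $n$. A transient term with $\sqrt g$ in place of $g$ is multiplied only by $\sqrt n$. It is therefore $o(n^3)$ even with the factor $\ell$, while the regret is at least $n^3/4$.

Alternatively, multiply $\Theta$, $\theta_\star$ and $S$ by $k$, divide the rewards by $k$, and replace $m$ by $m(\cdot/k)$. The regret and every term of (3) are divided by $k$. However, $\log(1+ST/(dg\kappa))\to0$ as $k\to\infty$, so a transient term with this logarithm becomes negligible relative to the regret.

In both cases only the leading and start-up terms remain, and B.2 shows that they do not suffice.
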